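# On the Worst-Case Rate of the Relaxed Broyden Method for Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moré and Trangenstein proved that Broyden's method converges globally and $Q$-superlinearly on a nonsingular system of $n$ linear equations if its updates are multiplied by factors $\theta_k$ which keep the matrices nonsingular and satisfy $|\theta_k-1|\le q<1$. Under the same hypotheses we show that the relative error after $k\ge 2n$ steps is at most $C^kq^{(k-2n+1)^2/(n(n+1))}$, where $C$ depends on the run but not on $k$. For $q=0$ this is Gay's termination theorem. For every $n$ and every $q\in(0,1)$, the coefficient $1/(n(n+1))$ is exact in the worst case over the factors and over initial matrices near the true one, the worst run being allowed to depend on $k$. For nonlinear equations whose Jacobian is nonsingular and Lipschitz continuous at the solution, we obtain the local bound $q^{k^2/(60n^2)}$ for $0<q<1$ and large $k$.

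## 1. Introduction

Broyden's [2] method for an equation $F(x)=0$ in $R^n$ corrects an approximate Jacobian $B_k$ by a matrix of rank one at each step. In the relaxed method the correction is multiplied by a factor $\theta_k$, which may be any number that keeps $B_{k+1}$ nonsingular and satisfies $|\theta_k-1|\le q<1$. Moré and Trangenstein [9, Theorem 3.2] proved that if $F(x)=Ax-b$ with $A$ nonsingular, then the iterates converge $Q$-superlinearly to $x^*=A^{-1}b$ from any $x_0$ and any nonsingular $B_0$. Our purpose is to find the rate of this convergence.

Two kinds of results are available. The proof in [9] shows that the ratios of successive errors are square summable, and the inequality between the arithmetic and geometric means then bounds the error by $(C/\sqrt k)^k$. Lin, Ye and Zhang [7] give explicit local bounds of this form for nonlinear $F$ and $\theta_k\equiv1$. On the other hand, Gay [4] showed that for $\theta_k\equiv 1$ a linear system is solved in at most $2n$ steps, and deduced local $2n$-step quadratic convergence; see also Gerber and Luk [5] and O'Leary [10]. The termination proofs use the secant equation, which fails when $\theta_k\ne1$.

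For general $\theta_k$, Mannel [8] has reduced partly linear systems to lower dimension and studied the convergence of the matrices, but we know of no general error bound better than $(C/\sqrt k)^k$. Bounds of the form $\exp(-ck^2)$ are known for the greedy and random methods of Ye, Lin and Zhang [12], which are different algorithms and require derivatives.

In Section 3 we prove, with no hypothesis beyond those of [9], that

$$\|x_k-x^*\|\le C^k\,q^{(k-2n+1)^2/(n(n+1))}\,\|x_0-x^*\|,\qquad k\ge 2n. \tag{1.1}$$

Thus the guaranteed number of correct digits grows like $k^2$ instead of $k\log k$, and Gay's theorem is the case $q=0$. The constant $C$ depends on the run, but it is uniform over all runs with $\|A^{-1}B_0-I\|\le\epsilon<1$.

In Section 4 we prove a matching lower bound. For fixed $n$ and fixed $q,\epsilon\in(0,1)$, the supremum $W_k$ of $\|x_k-x^*\|/\|x_0-x^*\|$ over these runs satisfies

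$$\log W_k=\frac{k^2}{n(n+1)}\log q+O(k). \tag{1.2}$$

Section 5 contains a local bound of the same type for nonlinear equations, with a constant that is not claimed to be sharp.

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, $e_1,\dots,e_n$ are the coordinate vectors, $v^{(i)}$ is the $i$th component of $v$, and $\operatorname{adj}$ denotes the adjugate. We shall use the following consequence of Cramer's rule:

$$\operatorname{adj}(M+uv^T)\,u=\operatorname{adj}(M)\,u. \tag{1.3}$$

## 2. The Relaxed Method

Fix $q\in[0,1)$. By a *run* we mean a sequence generated by

$$B_ks_k=-F(x_k),\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k+\theta_k\frac{F(x_{k+1})s_k^T}{\|s_k\|^2}, \tag{2.1}$$

in which every $B_k$ is nonsingular and $\delta_k=1-\theta_k$ satisfies $|\delta_k|\le q$. If $s_k=0$ we put $B_{k+1}=B_k$. This is the method of [9], where $q$ is written $\hat\theta$. Until Section 5 our subject is the mapping

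$$F(x)=Ax-b,\qquad A\text{ nonsingular}. \tag{2.2}$$

**THEOREM 2.1** (Moré and Trangenstein [9]). *If $F$ is given by (2.2), then every run converges $Q$-superlinearly to $x^*=A^{-1}b$.*

The iterates are unchanged if $F$ and all the $B_k$ are multiplied on the left by $A^{-1}$. In proofs we may therefore take $A=I$ and $x^*=0$. Then $E_k=B_k-I$ satisfies

$$E_ks_k=-x_{k+1},\qquad E_{k+1}=E_k\Big(I-\theta_k\frac{s_ks_k^T}{\|s_k\|^2}\Big),\qquad \|E_{k+1}\|\le\|E_k\|. \tag{2.3}$$

In particular $\{B_k\}$ is bounded. The definition of a run allows $B_k$ to be arbitrarily close to a singular matrix, so the corresponding fact for the inverses requires proof.

**LEMMA 2.2.** *If $F$ is given by (2.2), then $\{B_k^{-1}\}$ is bounded in every run.*

*Proof.* We may assume that no $s_k$ vanishes. By Theorem 2.1, $\|x_k\|/\|s_k\|\to1$ and $r_k=\|s_{k+1}\|/\|s_k\|\to0$. Choose $k_1$ so that $r_k\le1/14$ for $k\ge k_1$.

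Fix a complex $z$ with $|z|\ge1/2$, and put
$$M_k=zI-E_k,\qquad \chi_k=\det M_k,\qquad P_k=\operatorname{adj}(M_k)x_k.$$
We have $M_{k+1}=M_k-\theta_kx_{k+1}s_k^T/\|s_k\|^2$ and $M_ks_k=(1+z)x_{k+1}-zx_k$. By (1.3), $P_{k+1}=\operatorname{adj}(M_k)x_{k+1}$, and hence
$$(1+z)P_{k+1}=zP_k+\chi_ks_k,\qquad \chi_{k+1}=\chi_k-\theta_ks_k^TP_{k+1}/\|s_k\|^2.$$
The bounded sequence $p_k=\|P_k\|/\|s_k\|$ therefore satisfies
$$|z|p_k\le|\chi_k|+3|z|r_kp_{k+1},\qquad |\chi_{k+1}|\le|\chi_k|+4|z|r_kp_{k+1}.$$
If $k\ge k_1$ and $|\chi_k|\le|z|p_k/2$, it follows that
$$p_k\le6r_kp_{k+1}\le p_{k+1}/2,\qquad |\chi_{k+1}|\le7|z|r_kp_{k+1}\le|z|p_{k+1}/2.$$
These inequalities then hold at all later indices, and boundedness forces $p_i=\chi_i=0$ for $i\ge k$.

In particular, for $k\ge k_1$, an eigenvalue of $E_k$ of modulus at least $1/2$ is an eigenvalue of every later $E_i$. All such eigenvalues thus lie in one set of at most $n$ points, which does not contain $-1$. Hence $|\det B_k|$ is bounded away from zero. Since $\{B_k\}$ is bounded, the lemma follows. ∎

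We next record how consecutive steps are related. For any $F$ define

$$N_k=I-B_k^{-1},\qquad z_k=(\det B_k)s_k,\qquad \gamma_k=\delta_k\frac{\det B_k}{\det B_{k+1}},$$

and $\nu_k=(\det B_k)[F(x_{k+1})-F(x_k)-s_k]$. From (2.1) and (1.3) we have $z_{k+1}=-\operatorname{adj}(B_k)F(x_{k+1})$ and $B_{k+1}s_k=\theta_kF(x_{k+1})-F(x_k)$. Therefore

$$N_kz_k=z_{k+1}+B_k^{-1}\nu_k,\qquad N_{k+1}z_k=\gamma_kz_{k+1}+B_{k+1}^{-1}\nu_k. \tag{2.4}$$

Moreover, if $s_k\neq0$,

$$N_{k+1}-N_k=B_{k+1}^{-1}(B_{k+1}-B_k)B_k^{-1}=-\theta_k\,s_{k+1}s_k^TB_k^{-1}/\|s_k\|^2. \tag{2.5}$$

If $F(x)=x$, then $\nu_k=0$.

## 3. The Rate for Linear Equations

The termination proofs in [4], [5], [10] count the dimensions of subspaces generated by the iteration. When $\theta_k\ne1$ these dimensions need never decrease, and we use volumes in their place.

For vectors $z_0,z_1,\dots$ in a real Hilbert space, let $a_{k,j}$ be the distance from $z_{k+j-1}$ to the span of $z_k,\dots,z_{k+j-2}$, so that $a_{k,1}=\|z_k\|$. Then
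$$V_{k,j}=a_{k,1}\cdots a_{k,j}=\|z_k\wedge\dots\wedge z_{k+j-1}\|$$
is the volume spanned by $j$ consecutive vectors. We put $V_{k,0}=1$.

**LEMMA 3.1.** *Let $p\ge1$ be an integer and let $M,\Gamma\ge1$. Suppose that there are linear operators $T_k$ with $\|T_k\|\le M$ and real numbers $\gamma_k$ such that, for $k\ge0$,*

(a) *$T_kz_i-z_{i+1}\in\operatorname{span}\{z_{k+1},\dots,z_i\}$ for $k\le i\le k+p$;*

(b) *$T_{k+1}z_k=\gamma_kz_{k+1}$;*

(c) *$|\gamma_k\cdots\gamma_{k+l-1}|\le\Gamma q^l$ for $l\ge1$.*

*Then for $K\ge2p$,*
$$\|z_K\|\le(K+1)^p(3\Gamma M)^K\max\Big\{q^{(K-2p+1)^2/(p(p+1))}\|z_0\|,\ V_{0,p+1}^{1/(p+1)}\Big\}.$$

*Proof.* Replacing $z_k$ by $M^{-k}z_k$ and $T_k$ by $T_k/M$, we may take $M=1$. We may also take $q>0$, since the case $q=0$ follows in the limit.

By (a), $T_k$ maps the span of $z_k,\dots,z_{k+j-2}$ into the span of $z_{k+1},\dots,z_{k+j-1}$, and maps $z_{k+j-1}$ to $z_{k+j}$ modulo the latter span. This gives the second inequality in
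$$a_{k,j+1}\le a_{k+1,j}\le a_{k,j},\qquad 1\le j\le p+1; \tag{3.1}$$
the first holds by definition.

We next show that
$$V_{k,j}V_{k+2,j}\le|\gamma_k|V_{k+1,j}^2+V_{k,j+1}V_{k+2,j-1},\qquad 1\le j\le p. \tag{3.2}$$
Assume $V_{k,j}>0$. Write $z_{k+j}=\alpha z_k+u+w$, where $u$ is in the span of $z_{k+1},\dots,z_{k+j-1}$ and $w$ is orthogonal to $z_k,\dots,z_{k+j-1}$. Then $\|w\|=a_{k,j+1}$. Since orthogonal projection does not increase volume, $|\alpha|V_{k,j}\le V_{k+1,j}$. Applying $T_{k+1}$ gives
$$z_{k+j+1}\equiv\alpha\gamma_kz_{k+1}+T_{k+1}w\pmod{z_{k+2},\dots,z_{k+j}}.$$
On taking the exterior product with $z_{k+2},\dots,z_{k+j}$ we obtain
$$V_{k+2,j}\le|\alpha\gamma_k|V_{k+1,j}+a_{k,j+1}V_{k+2,j-1},$$
and multiplication by $V_{k,j}$ yields (3.2).

The main step is the following claim. If $1\le j\le p$, $0\le t\le K$ and $V_{t,j}>0$, then there is an integer $m$ with $0\le m\le t$ and
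$$V_{t,j}^{1/j}\le(K+1)(3\Gamma)^mq^{m^2/(2j)}\,Z, \tag{3.3}$$
where either

(i) $m\le t-2$ and $Z=V_{t-m-2,\,j+1}^{1/(j+1)}$, or

(ii) $m\ge t-1$ and $Z=\|z_0\|$.

By (3.1), $V_{k,i}>0$ for $k\le t$ and $i\le j$, and the ratio $R_{k,i}=V_{k,i}/V_{k-1,i}$ is at most one and is nonincreasing in $i$. Call a point $(k,i)$ with $2\le k\le t$ and $1\le i\le j$ *free* if
$$R_{k,i}\le(1+1/K)\,|\gamma_{k-2}|\,R_{k-1,i}. \tag{3.4}$$
At a point which is not free, (3.2) gives
$$V_{k,i}\le(K+1)\,a_{k-2,i+1}V_{k,i-1}. \tag{3.5}$$

Form a path which starts at $(t,j)$. From a free point $(k,i)$ it moves to $(k-1,i)$, and from any other point to $(k,i-1)$. It stops when $i=0$ or $k\le1$. Let $m$ be the number of moves from free points.

These moves occur at $k=t-m+1,\dots,t$, at levels $i(k)$ which are nondecreasing in $k$. Hence (3.4), the monotonicity of $R_{k,i}$ in $i$, and (c) imply
$$R_{k,i(k)}\le(1+1/K)^l\,\Gamma q^l\le3\Gamma q^l,\qquad k=t-m+l,\quad 1\le l\le m.$$
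The product of these ratios is at most $(3\Gamma)^mq^{m^2/2}$.

Suppose that the path stops with $i=0$, and put $t'=t-m-2\ge0$. By (3.1), the factors contributed by (3.5) have product at most
$$(K+1)^ja_{t',2}\cdots a_{t',j+1}\le(K+1)^jV_{t',j+1}^{j/(j+1)},$$
because $a_{t',1}$ is the largest factor of $V_{t',j+1}$. This is case (i). Otherwise $m\ge t-1$. The factors from (3.5) and the volume at the last point then contain $j$ distances in all, each at most $\|z_0\|$. This is case (ii), and the claim is proved.

Now assume $z_K\ne0$. Apply the claim to $V_{K,1}$, and continue with $j=2,\dots,p$ as long as case (i) occurs. The resulting integers $m_j$ have sum at most $K$. If case (i) occurs $p$ times, the last $Z$ is at most $V_{0,p+1}^{1/(p+1)}$ by (3.1). If case (ii) occurs at stage $j\le p$, then $m_1+\dots+m_j\ge K-2j+1$, and the Cauchy–Schwarz inequality gives
$$\sum_{i=1}^j\frac{m_i^2}{2i}\ge\frac{(m_1+\dots+m_j)^2}{j(j+1)}\ge\frac{(K-2p+1)^2}{p(p+1)}. \tag{3.6}$$
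In both cases the lemma follows by combining the inequalities (3.3). ∎

**THEOREM 3.2.** *Let $F$ be given by (2.2). For every run there is a finite $\beta$ which bounds all the norms $\|A^{-1}B_k\|$ and $\|B_k^{-1}A\|$, and*
$$\|x_k-x^*\|\le C^k\,q^{(k-2n+1)^2/(n(n+1))}\,\|x_0-x^*\|,\qquad k\ge2n,$$
*where $C$ depends only on $n$ and $\beta$. If $\|A^{-1}B_0-I\|\le\epsilon<1$, one may take $\beta=1/(1-\epsilon)$.*

*Proof.* The assertions about $\beta$ follow from (2.3) and Lemma 2.2. Apply Lemma 3.1 to the vectors $z_k$ of Section 2, with $T_k=N_k$, $p=n$, $M=1+\beta$ and $\Gamma=\beta^{2n}$. Since
$$N_kz_i=N_iz_i-\sum_{l=k}^{i-1}(N_{l+1}-N_l)z_i, \tag{3.7}$$
conditions (a) and (b) follow from (2.4) and (2.5). Condition (c) holds because the determinants in the product of the $\gamma_k$ telescope. In $R^n$ we have $V_{0,n+1}=0$. Finally $x_k=-B_ks_k$, so
$$\|x_k\|\le\beta^2\Gamma(k+1)^n(3\Gamma M)^k\,q^{(k-2n+1)^2/(n(n+1))}\|x_0\|.\qquad ∎$$

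The volumes also show that the order $k^2$ cannot be improved even for a single run.

**THEOREM 3.3.** *Let $F$ be given by (2.2), and consider a run in which $|\theta_k-1|=q>0$ for all $k$. If $B_0-A$ is nonsingular and $s_0,\dots,s_{n-1}$ are linearly independent, then there is a $c>0$ such that $\|x_k-x^*\|\ge c^kq^{k^2/(2n)}$ for $k\ge1$.*

*Proof.* Condition (a) gives $V_{k+1,n}=|\det N_k|V_{k,n}$. By induction and (2.3), $V_{k,n}>0$ and $|\det N_k|=q^k|\det E_0|/|\det B_k|$. Hence $V_{k,n}\ge c_1^kq^{k^2/2}$ for $k\ge1$ and some $c_1>0$. On the other hand,
$$V_{k,n}\le\|z_k\|\cdots\|z_{k+n-1}\|\le M^{n^2}\|z_k\|^n,\qquad \|z_k\|\le\beta^{n+1}\|x_k\|.\qquad ∎$$

## 4. A Matching Lower Bound

For $n>1$ the coefficients in Theorems 3.2 and 3.3 differ. In the worst case it is the first that is correct.

**THEOREM 4.1.** *Let $n\ge1$ and $q,\epsilon\in(0,1)$. There is a $c>0$, depending only on $n,q,\epsilon$, with the following property. For every $F$ of the form (2.2), every $x_0$ and every $K\ge1$, there is a run with $\|A^{-1}B_0-I\|\le\epsilon$ and*
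$$\|x_K-x^*\|\ge c^Kq^{K^2/(n(n+1))}\|x_0-x^*\|.$$

Theorems 3.2 and 4.1 together give (1.2). The construction follows the case of equality in (3.6). The run has phases of dimensions $j=n,n-1,\dots,1$. Phase $j$ lasts about $m_j$ steps and reduces the error by about $q^{m_j^2/(2j)}$. At its end a few special factors $\theta_k$ remove one dimension and destroy the speed gained so far. We first study these events in a model iteration, and then build the run backward from its last step.

Let $\mathcal K(G,v)=[v,Gv,\dots,G^{n-1}v]$ be the Krylov matrix. Induction on the columns shows that, for any vector $g$,
$$\mathcal K(G+vg^T,v)=\mathcal K(G,v)\,U,\qquad U\text{ unit upper triangular}. \tag{4.1}$$
We also use Ackermann's pole placement formula [1]: if $\mathcal K(G,v)$ is nonsingular, $\pi$ is a real monic polynomial of degree $n$, and $g^T=-e_n^T\mathcal K(G,v)^{-1}\pi(G)$, then $G+vg^T$ has characteristic polynomial $\pi$.

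Let $J$ be the matrix with ones on the superdiagonal and zeros elsewhere, and put $D_\lambda=\operatorname{diag}(1,\lambda,\dots,\lambda^{n-1})$. Note that $\lambda D_\lambda JD_\lambda^{-1}=J$. The *model* acts on companion matrices $G_k=J+c_ke_1^T$ and vectors $v_k$ with $v_k^{(1)}\ne0$ by
$$v_{k+1}=G_kv_k,\qquad G_{k+1}=G_k-(1-\delta_k)\,v_{k+1}e_1^T/v_k^{(1)}. \tag{4.2}$$
Thus $G_{k+1}v_k=\delta_kv_{k+1}$ and $\det G_{k+1}=\delta_k\det G_k$.

Let $\tau_{k,j}$ be the leading principal minor of order $j$ of $\mathcal K(G_k,v_k)$, with $\tau_{k,0}=1$ and $\tau_{k,n+1}=0$. By (4.1), $\tau_{k+1,j}$ does not depend on $\delta_k$, and $\tau_{k,j}$ equals the leading minor of $[v_k,\dots,v_{k+j-1}]$ whenever these vectors are defined. If $\tau_{k,j}\ne0$, then
$$\tau_{k,j}\tau_{k+2,j}=\delta_k\tau_{k+1,j}^2+\tau_{k,j+1}\tau_{k+2,j-1},\qquad1\le j\le n. \tag{4.3}$$
For $\delta_k=1$ this has the form of Jacobi's identity for Hankel determinants, which underlies Rutishauser's quotient-difference algorithm [11] and the discrete Toda equation [6]. Inequality (3.2) is modeled on it.

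To prove (4.3), put $y_0=v_k$ and $y_i=G_{k+1}^{i-1}v_{k+1}$ for $i\ge1$. By (4.1), $\tau_{k+l,j}$ is the leading minor of $[y_l,\dots,y_{l+j-1}]$ for $l=0,1,2$. Write $y_j=\alpha y_0+u+w$, where $u$ is in the span of $y_1,\dots,y_{j-1}$ and the first $j$ components of $w$ vanish. With $w^{(n+1)}=0$,
$$\tau_{k+1,j}=(-1)^{j-1}\alpha\tau_{k,j},\qquad\tau_{k,j+1}=w^{(j+1)}\tau_{k,j}.$$
Also $y_{j+1}=\alpha\delta_ky_1+G_{k+1}u+Jw$, so
$$\tau_{k+2,j}=(-1)^{j-1}\alpha\delta_k\tau_{k+1,j}+w^{(j+1)}\tau_{k+2,j-1}.$$
Multiplication by $\tau_{k,j}$ gives (4.3).

For $\delta_k\equiv q$ the model has a self-similar solution. Put $\omega=q^{1/n}$ and define $\xi\in R^n$ by
$$\xi^{(1)}=1,\qquad(1-\omega^i)\xi^{(i+1)}=-\omega^{i-1}(\omega^i-\omega^n)\xi^{(i)}.$$
This recurrence says that $\omega D_\omega(D_\omega\xi-J\xi)=qD_\omega\xi-J\xi$. It follows that, with $c_0=D_\omega\xi-J\xi$,
$$v_k=\omega^{k(k-1)/2}D_\omega^k\xi,\qquad G_k=\omega^kD_\omega^kG_0D_\omega^{-k} \tag{4.4}$$
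satisfies (4.2) for all integers $k$. For this solution the Vandermonde formula gives
$$\tau_{k,j}=\omega^{kj(j-1)/2}\prod_{l=0}^{j-1}\omega^{(k+l)(k+l-1)/2}\prod_{i=1}^j\xi^{(i)}\prod_{0\le a<b<j}(\omega^b-\omega^a).$$
The last two products both have the sign $(-1)^{j(j-1)/2}$. Hence
$$\tau_{k,j}>0,\qquad\tau_{k,j}\tau_{k+2,j}=\omega^j\tau_{k+1,j}^2,\qquad 1\le j\le n. \tag{4.5}$$
In particular $\det G_k=\tau_{k+1,n}/\tau_{k,n}\ne0$.

We need to know that perturbations of (4.4) do not grow exponentially in backward time. Given $\zeta=(c,v)$ with $v^{(1)}=1$, put $d=q(J+ce_1^T)^{-1}v$ and
$$\Phi(\zeta)=\Big(\omega D_\omega\big[c+(1-q)v/d^{(1)}\big],\ D_\omega d/d^{(1)}\Big).$$
This is one backward step of (4.2) with $\delta_k=q$, followed by the change of scale in (4.4). The point $\zeta^*=(c_0,\xi)$ is fixed, and $\Phi$ is smooth near it.

**LEMMA 4.2.** *The spectral radius of $\Phi'(\zeta^*)$ is at most one.*

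*Proof.* Put $p_k=v_k/v_k^{(1)}$ and $r_k=v_{k+1}^{(1)}/v_k^{(1)}$. For $\delta_k\equiv q$, (4.2) gives
$$c_k=r_kp_{k+1}-Jp_k,\qquad r_{k+1}p_{k+2}-qr_kp_{k+1}=J(p_{k+1}-p_k). \tag{4.6}$$
Suppose that $1/\mu$ is an eigenvalue with $0<|\mu|<1$. An eigenvector determines a nonzero complex solution of the equations (4.2) linearized about (4.4). Denoting it by dots, we have for $k\le0$
$$\dot p_k=\mu^kD_\omega^k\dot p_0,\qquad\dot c_k=(\mu\omega)^kD_\omega^k\dot c_0.$$

Apart from factors independent of the state, $r_k$ and $\tau_{k,j}/(v_k^{(1)})^j$ are fixed functions of the rescaled state. Their logarithmic variations are therefore multiples of $\mu^k$. Since $\mu\neq1$, we can vary the common scale of the $v_k$ so that the same is true of $v_k^{(1)}$. Thus $\dot\tau_{k,j}/\tau_{k,j}=\mu^{k+j}w_j$ for some numbers $w_j$ with $w_0=0$. By (4.3) and (4.5),
$$(\mu+\mu^{-1})w_j=2\omega^{n-j}w_j+(1-\omega^{n-j})(w_{j-1}+w_{j+1}),\qquad1\le j\le n,$$
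the last term being absent for $j=n$.

The equation for $j=n$ gives $w_n=0$. The remaining right sides are given by a nonnegative tridiagonal matrix with positive off-diagonal entries and row sums at most 2. Its eigenvalues lie in $[-2,2]$, while $\mu+\mu^{-1}$ does not. Hence all $w_j$ vanish, and so $\dot r_k=0$.

Suppose that $\dot p_k^{(i)}=0$ for all $k$, as is the case for $i=1$. Then (4.6) shows that $\dot p_k^{(i+1)}=(\mu\omega^i)^k\dot p_0^{(i+1)}$ is independent of $k$, and hence zero. Thus $\dot p_k=0$, and then $\dot c_k=0$ by (4.6). This is a contradiction. ∎

The next lemma supplies the special factors which end a phase.

**LEMMA 4.3.** *Let $N=3n-2$. There are nonzero numbers $\delta_0,\dots,\delta_{N-2}\in[-q,q]$ such that the model, started at $(G_0,\xi)$, has $v_k^{(1)}\ne0$ for $k<N$, while $v_N$ is a nonzero multiple of $e_n$.*

*Proof.* For $n=1$ there is nothing to choose. Let $n\ge2$ and let $h>0$ be small. For a positive sequence $\{u_i\}$ write
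$$\pi_{k,j}=u_ku_{k+2}\cdots u_{k+2j-2},\qquad Y_i=\frac{u_iu_{i+2}}{u_{i+1}^2},\qquad\Pi_{k,j}=Y_kY_{k+2}\cdots Y_{k+2j-2}.$$
The minors $\tau_{0,j}$ and $\tau_{1,j}$ do not depend on the $\delta_k$ and are positive by (4.5). Define $u_0,\dots,u_{2n-1}$ by $\pi_{k,j}=\tau_{k,j}$ for $k=0,1$ and $j\le n$. Define the later $u_i$ by requiring $Y_i=h$ for $i\ge2n-2$.

We have $\pi_{k,j}\pi_{k+2,j}=\pi_{k,j+1}\pi_{k+2,j-1}=\Pi_{k,j}\pi_{k+1,j}^2$. In terms of $t_{k,j}=\tau_{k,j}/\pi_{k,j}$, equation (4.3) therefore becomes
$$t_{k,j}t_{k+2,j}=\frac{\delta_k}{\Pi_{k,j}}\,t_{k+1,j}^2+t_{k,j+1}t_{k+2,j-1}, \tag{4.7}$$
with $t_{k,0}=1$ and $t_{k,n+1}=0$.

For $k<2n-2$ take $\delta_k=\Pi_{k,n}$. Its last factor is $h$, so as $h\to0$ we have $\delta_k\to0$, and $\delta_k/\Pi_{k,j}\to0$ for $j<n$. Induction on $k$ and $j$ in (4.7) shows that $t_{k,j}\to1$ for $k\le2n-1$ and $j\le n$.

Next let $k=2n-2,\dots,N-2$ in turn. Assume that $t_{i,j}\to1$ whenever $i\le k+1$, $j\le n$ and $i+j\le N$. Put $l=N-1-k$, so that $1\le l<n$, and try $\delta_k=-\sigma h^l$ with $1/2\le\sigma\le2$. Since now $\Pi_{k,j}=h^j$, (4.7) gives, uniformly in $\sigma$,
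$$t_{k+2,j}\to1\quad(j<l),\qquad t_{k+2,l}\to1-\sigma.$$
For small $h$ the intermediate value theorem provides a $\sigma$ with $t_{k+2,l}=0$, and the induction continues.

Fix $h$ so small that $|\delta_k|\le q$ for all these $k$, and $\tau_{k,j}>0$ for $j\le n$, $k+j\le N$. Then $v_k^{(1)}=\tau_{k,1}>0$ for $k<N$. By construction $\tau_{N+1-j,j}=0$ for $1\le j<n$. If the first $j-1$ components of $v_N$ vanish, this minor equals $v_N^{(j)}\tau_{N+1-j,j-1}$, so $v_N^{(j)}=0$ as well. Hence $v_N$ is a multiple of $e_n$. It is nonzero because $G_0,\dots,G_{N-1}$ are nonsingular. ∎

Put $\delta_{N-1}=0$ and denote the states just obtained by $(\bar G_k,\bar v_k)$, $0\le k\le N$, with the vectors scaled so that $\bar v_N=e_n$. Then $\bar G_k$ is nonsingular for $k<N$, and $\bar G_N\bar v_{N-1}=0$.

We now return to Broyden's method. Let $\eta\in(0,1]$. Call $(G^-,v^-)$ a *predecessor* of a pair $(G,v)$ if, for some $d\ne0$ and $|\delta|\le q$,
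$$Gd=\delta v,\qquad v^-=d+\eta v,\qquad G^-=G+(1-\delta)\,vd^T/\|d\|^2. \tag{4.8}$$
A *chain* of length $L$ is a sequence $(G_k,v_k)$, $0\le k\le L$, in which each pair is a predecessor of the next. Since (4.8) implies $G^-d=v$, a chain gives a solution of (2.1) for $F(x)=x$ through
$$x_k=\eta^kv_k,\qquad B_k=I+\eta G_k,\qquad s_k=-\eta^kd,\qquad\theta_k=1-\delta. \tag{4.9}$$
The vectors of a chain may be multiplied by any common nonzero scalar.

**LEMMA 4.4.** *There is a constant $C_n\ge1$, depending only on $n$ and $q$, with the following property. For all $\eta\in(0,1]$ and all integers $m_1,\dots,m_n\ge0$ with sum $\Sigma$, there is a chain in $R^n$ whose length satisfies $\Sigma\le L\le\Sigma+C_n$, and for which*
$$\|v_0\|=1,\qquad\|G_0\|\le C_n,\qquad|\det\mathcal K(G_0,v_0)|\ge1/C_n,$$
$$\|v_L\|\ge C_n^{-1-\Sigma}\,q^{\sum_im_i^2/(2i)}.$$

*Proof.* We use induction on $n$, and extend a chain in $R^{n-1}$ by predecessors in three stages. All constants depend only on $n$ and $q$. Put $m=m_n$ and $\lambda=\lambda_0\omega^m$, where the small constant $\lambda_0\in(0,1)$ will be chosen in the third stage. No constant introduced before that choice depends on $\lambda_0$. The matrix $Q=\lambda D_\lambda\bar G_ND_\lambda^{-1}$ is a singular companion matrix with eigenvalues $O(\lambda)$.

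*First stage.* We construct a chain in $R^n$ whose first pair is
$$(SQS^{-1},\,Se_n),\qquad\|S\|+\|S^{-1}\|=O(1). \tag{4.10}$$
For $n=1$ take the single pair $(0,1)$.

For $n>1$, let $(G,v)$ be the first pair of the chain in $R^{n-1}$ for $m_1,\dots,m_{n-1}$. Write the characteristic polynomial of $Q$ as $z\pi(z)$. By Ackermann's formula and the induction hypothesis there is a $g=O(1)$ such that $G+vg^T$ has characteristic polynomial $\pi$. Append to every matrix of the old chain the same column $-Gg$ and then a zero row, and append a zero to every vector. The result is a chain in $R^n$.

Its first matrix annihilates $d=(g,1)/(1+\|g\|^2)$. With $\delta=0$, (4.8) gives the predecessor
$$\hat G=\begin{pmatrix}G+vg^T&v-Gg\\0&0\end{pmatrix},\qquad\hat v=(I+\eta\hat G)d,$$
and $\hat Gd=(v,0)$. The matrices $\hat G$ and $Q$ have the same characteristic polynomial. By (4.1),
$$|\det\mathcal K(\hat G,\hat v)|=\frac{|\det(I+\eta Q)|\,|\det\mathcal K(G,v)|}{1+\|g\|^2},$$
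which is bounded away from zero when $\lambda_0$ is small.

Put $S=\mathcal K(\hat G,\hat v)\mathcal K(Q,e_n)^{-1}$. Since $\mathcal K(Q,e_n)=[e_n,\dots,e_1]$, both $S$ and $S^{-1}$ are bounded. We have $\hat v=Se_n$, and $\hat GS=SQ$ by the Cayley–Hamilton theorem. This proves (4.10).

*Second stage.* Represent a pair at the scale $\lambda$ by
$$G=\lambda SD_\lambda\tilde GD_\lambda^{-1}S^{-1},\qquad v=\kappa SD_\lambda\tilde v,$$
where $\kappa\ne0$ is a scalar. With $d=(\kappa/\lambda)SD_\lambda\tilde d$ and $\kappa^-=\kappa/\lambda$, (4.8) becomes
$$\tilde G\tilde d=\delta\tilde v,\qquad\tilde v^-=\tilde d+\eta\lambda\tilde v,\qquad\tilde G^-=\tilde G+(1-\delta)\tilde v\ell^T, \tag{4.11}$$
where $\ell=D_\lambda S^TSD_\lambda\tilde d/\|SD_\lambda\tilde d\|^2$. If $\tilde d$ is bounded and $\tilde d^{(1)}$ is bounded away from zero, then
$$\ell^{(l)}=O(\lambda^{l-1}),\qquad\ell^{(1)}=1/\tilde d^{(1)}+O(\lambda); \tag{4.12}$$
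the second estimate follows from the first and $\ell^T\tilde d=1$. Thus (4.11) is a backward step of the model, up to $O(\lambda)$.

The pair (4.10) has $\tilde G=\bar G_N$, $\tilde v=\bar v_N$ and $\kappa=\lambda^{1-n}$. Take one step (4.11) with $\delta=0$ and $\tilde d=\bar v_{N-1}$. Then take $N-1$ steps with the numbers $\delta_{N-2},\dots,\delta_0$ of Lemma 4.3. Since $\bar G_k$ is nonsingular and $\bar v_k^{(1)}\ne0$ for $k<N$, these steps are defined for small $\lambda_0$, and they reproduce the pairs $(\bar G_k,\bar v_k)$ up to $O(\lambda)$.

At the end, adjust $\kappa$ so that $\tilde v^{(1)}=1$, and write
$$\tilde G=J+ce_1^T+R,\qquad Re_1=0,\qquad\zeta=(c,\tilde v).$$
Fix $\rho\in(1,1/\omega)$. By Lemma 4.2 there is a norm $|\cdot|$ in which $\Phi'(\zeta^*)$ has norm less than $\rho$. By (4.12) and the preceding paragraph, there are constants $C',C''$ such that
$$|R_{il}|\le C'\lambda^{l-1}\quad(l\ge2),\qquad|\zeta-\zeta^*|\le C''\lambda. \tag{4.13}$$
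Moreover $\kappa=O(\lambda^{1-n-N})$.

*Third stage.* Take $m$ further steps with $\delta=q$. After each step, pass from the scale $\lambda$ to $\lambda/\omega$ and restore $\tilde v^{(1)}=1$. The change of scale replaces $(\tilde G,\tilde v)$ by $(\omega D_\omega\tilde GD_\omega^{-1},D_\omega\tilde v)$.

Choose a product $\mathcal U$ of small closed balls about $\zeta=\zeta^*$ and $R=0$ on which $\tilde G$ and $\mathcal K(\tilde G,\tilde v)$ are nonsingular, $\tilde d^{(1)}\ne0$, and $|\Phi(\zeta)-\zeta^*|\le\rho|\zeta-\zeta^*|$. For $(\zeta,R)\in\mathcal U$ and small $\lambda$, (4.11) and (4.12) show that the new values satisfy
$$|R^-_{il}|\le\omega^{1+i-l}\big(|R_{il}|+C\lambda^{l-1}\big),$$
$$|\zeta^--\zeta^*|\le\rho|\zeta-\zeta^*|+C\big(\lambda+\max_{i,l}|R_{il}|\big),\qquad|\kappa^-|\le C|\kappa|/\lambda,$$
where $C$ does not depend on $C'$ or $C''$.

Enlarge $C'$ so that $\omega(C'+C)\le C'$. Then enlarge $C''$ so that $\rho C''+C(1+C')\le C''/\omega$. Finally choose $\lambda_0$ so small that the earlier requirements are met and that (4.13) with $\lambda\le\lambda_0$ implies $(\zeta,R)\in\mathcal U$. Since $\omega^{1+i-l}\lambda^{l-1}=\omega^i(\lambda/\omega)^{l-1}$, each step reproduces (4.13) with $\lambda/\omega$ in place of $\lambda$. Hence all $m$ steps are defined.

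After them the scale is the constant $\lambda_0$ and $(\zeta,R)\in\mathcal U$. The first pair $(G,v)$ of the completed chain therefore has $\|G\|$ bounded and $|\det\mathcal K(G,v/\|v\|)|$ bounded away from zero. Moreover, for suitable constants $C_*,C_{**}$,
$$\|v\|\le C_*^{m+1}(\lambda_0\omega^m)^{1-n-N}\prod_{i=1}^m(\lambda_0\omega^i)^{-1}\le C_{**}^{m+1}q^{-m^2/(2n)}.$$
We have added between $m$ and $m+N+1$ steps. Dividing all vectors by $\|v\|$ completes the induction. ∎

*Proof of Theorem 4.1.* We may assume that $F(x)=x$, $x_0\ne0$ and $\epsilon\le1/2$. The method commutes with orthogonal transformations and with scaling of $x$, so it suffices to find a run with any unit vector $x_0$. Apply Lemma 4.4 with
$$\eta=\epsilon/C_n,\qquad m_i=\Big\lceil\frac{2iK}{n(n+1)}\Big\rceil.$$
Then $K\le L\le K+O(1)$ and $\sum m_i^2/(2i)=K^2/(n(n+1))+O(K)$.

Define $x_k$ and $B_k$ by (4.9), and continue beyond $L$ with $\theta_k=1$. By (2.3), $\|B_k-I\|\le\epsilon$ for all $k$, so this is a run. Also $\|I-B_k^{-1}\|\le1$, so $\|x_k\|$ is nonincreasing. Therefore
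$$\|x_K\|\ge\|x_L\|=\eta^L\|v_L\|\ge c^Kq^{K^2/(n(n+1))}.\qquad ∎$$

## 5. Nonlinear Equations

For nonlinear $F$ the relaxed method need not converge globally, but it converges locally and superlinearly [9, Example 3.3 and Theorem 3.4]. Lemma 3.1 gives a rate in this case too.

**THEOREM 5.1.** *Let $0<q<1$. Let $F$ be continuously differentiable near a zero $x^*$ at which $F'(x^*)$ is nonsingular, and assume that $\|F'(x)-F'(x^*)\|=O(\|x-x^*\|)$. If a run converges to $x^*$ with $\{B_k\}$ and $\{B_k^{-1}\}$ bounded, then*
$$\|x_k-x^*\|\le q^{k^2/(60n^2)}$$
*for all sufficiently large $k$. This applies to every run with $(x_0,B_0)$ sufficiently close to $(x^*,F'(x^*))$.*

*Proof.* Take $x^*=0$ and $F'(0)=I$, and let $\|F'(x)-I\|\le\Lambda\|x\|$ in a ball about $0$. The last assertion follows from the bounded deterioration argument of Broyden, Dennis and Moré [3]. In that ball,
$$\|E_{k+1}\|\le\|E_k\|+2\Lambda\max\{\|x_k\|,\|x_{k+1}\|\}.$$
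If $x_0$ lies in the ball and $\|E_0\|+4\Lambda\|x_0\|\le1/4$, induction gives $\|E_k\|\le1/4$ and $\|x_{k+1}\|\le\|x_k\|/2$.

For the main assertion, assume that the run does not terminate. For large $k$ the norms of $x_k$, $s_k$ and $z_k$ are within constant factors of each other. Hence $\|z_{k+1}\|=O(\|z_k\|)$ and $\nu_k=O(\|z_k\|^2)$. Put $\rho_k=\sup_{i\ge k}\|z_i\|$, fix a large $k_1$, and write $\rho=\rho_{k_1}<1$ and $p=2n-1$. By (2.4), (2.5) and (3.7),
$$N_kz_i=z_{i+1}+\sum_{l=k+1}^i\alpha_{kil}z_l+O(\rho^2),\qquad k_1\le k\le i\le k+p,$$
$$N_kz_{k-1}=\gamma_{k-1}z_k+O(\rho^2),\qquad k>k_1.$$
The coefficients $\alpha_{kil}$ are bounded, and no constant depends on $k_1$.

We remove the error terms by enlarging the space. Let $\{f_i\}$ be an orthonormal basis of $\ell^2$, and put $\hat z_i=(z_i,\rho^2f_i)\in R^n\oplus\ell^2$. Define $T_k(v,0)=(N_kv,0)$. For $\max\{k_1,k-1\}\le i\le k+p$, define $T_k(0,f_i)$ so that the two relations above hold for $T_k$ and the $\hat z_i$ with no error term. For other $i$ put $T_k(0,f_i)=0$. The vectors $T_k(0,f_i)$ are bounded and at most $p+2$ of them are nonzero, so the $T_k$ are uniformly bounded.

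The Gram matrix of $2n$ consecutive vectors $\hat z_i$ is $Z^TZ+\rho^4I$, where $Z$ has rank at most $n$ and norm $O(\rho)$. Their volume is therefore $O(\rho^{3n})$. Lemma 3.1, started at each index $k\ge k_1$, now gives
$$\rho_{k_1+K}\le C^K\rho\,\max\big\{q^{(K-4n+3)^2/(4n^2)},\ \rho^{1/2}\big\},\qquad K\ge4n. \tag{5.1}$$

Write $\rho_k=q^{y_k^2}$, so that $y_k$ is nondecreasing and tends to infinity. Put $K(k)=\lceil\sqrt2\,ny_k\rceil+4n$. By (5.1), $y_{k+K(k)}^2\ge\frac32y_k^2-O(y_k)$. Since $\sqrt2/(\sqrt{3/2}-1)<6.3$, it follows that for large $k$
$$K(k)\le6.3\,n\,(y_{k+K(k)}-y_k).$$
Summing along the sequence $k_{j+1}=k_j+K(k_j)$ gives $k_j\le6.3\,ny_{k_j}+O(1)$. For $k_j\le k\le k_{j+1}$ we conclude that $k\le(6.3+\sqrt2)\,ny_k+O(1)$. The result follows because $(6.3+\sqrt2)^2<60$. ∎

## 6. Concluding Remarks

For linear equations, and fixed $n$ and $q,\epsilon\in(0,1)$, (1.2) determines the worst-case number of steps up to an additive constant. To guarantee a reduction of the error by a factor $t$, as $t\to0$,
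$$\Big(n(n+1)\,\frac{\log t}{\log q}\Big)^{1/2}+O(1)$$
steps are necessary and sufficient. The factor $C^k$ in (1.1) has not been optimized, and the estimate improves on $(C/\sqrt k)^k$ only when $k$ is large relative to $n$.

Our results concern arbitrary admissible factors, as does the theorem of [9], and particular rules can do better. For example, Powell's rule, described in [9], takes $\theta_k=1$ unless this would reduce $|\det B_k|$ too much. On a linear system Theorem 2.1 and Lemma 2.2 show that the relevant ratio of determinants tends to one, so the rule eventually takes $\theta_k=1$ and Gay's theorem applies.

Several questions remain. The run in Theorem 4.1 depends on $K$, and we have not shown that one run attains the coefficient $1/(n(n+1))$ for infinitely many $K$. For the runs of Theorem 3.3 we know only that the coefficient lies between $1/(n(n+1))$ and $1/(2n)$. We also do not know the best constant in Theorem 5.1. Finally, (2.5) depends on the update having rank one, so our argument does not cover Powell's symmetric update, for which [9] also proves global superlinear convergence on symmetric linear systems.
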